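# One Repeated Measurement per Task Suffices to Meta-Learn Priors for Safe Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of safe Bayesian optimization (BO) presuppose a correct Gaussian process prior. Rothfuss et al. proposed to meta-learn this prior from the logs of earlier safe runs. We show that such logs can be insufficient, however many there are, and that one extra measurement per run removes the obstacle. It is enough that each run ends by *repeating* one of its measurements, which exposes the system to no new input. From such logs, produced by arbitrary unknown adaptive policies, an online algorithm computes a confidence ellipsoid for the prior mean and kernel. We use it to build a learner that starts from a single safe point, stays within the safe set of the true prior with high probability, and approaches the performance of the best safely reachable policy that knows the prior. For smooth nonparametric classes, it recovers the reachable safe set in all but polylogarithmically many tasks. Under positive correlations, it also competes with policies that jump to disconnected safe regions.

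## 1 Introduction

Safe BO tunes a system, such as a robot controller, without trying inputs that violate an unknown constraint. Methods such as SafeOpt [2] and GoOSE [3] query an input only when a Gaussian process (GP) posterior certifies it. An overconfident prior makes this certificate worthless, and a conservative one makes progress slow. Rothfuss, Koenig, Rupenyan and Krause [1] therefore learn the prior from runs on related tasks. Their SaMBO method works well in experiments, but its safety rests on empirical calibration. They leave open whether a prior learned from safe runs can provably replace the true one.

There are two difficulties. First, a safe optimizer visits an input only after favorable observations, so its logs are selectively sampled. The usual remedy of forced random queries is unsafe. Second, the marginal likelihood is not concave in the kernel, and a good fit on past histories need not carry over to new ones.

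We resolve both by appending to every run one repeat of a randomly chosen earlier measurement. Without the repeat, two priors can generate identically distributed logs and yet disagree about the safety of well-covered queries (Proposition 1). With it, a simple semi-gradient is positively aligned with the estimation error, from every starting point and under every logging policy (Lemma 1). This yields a confidence ellipsoid of the same shape as if the mean and kernel had been measured directly at the visited points and pairs of points (Theorem 1). We then show that the prior can be learned safely from scratch, without offline data or a coverage assumption (Theorem 2). The resulting performance approaches that of the Bayes-optimal safe policy (Theorem 3 and Corollary 2).

## 2 Related Work

**Safe BO** is usually analyzed for a given kernel [2, 3]. Fiedler et al. [4] discuss the fragility of this approach and base safety on a known Lipschitz constant instead. Other alternatives use a hyper-prior over kernel parameters [5], permit a fixed rate of violations [6], or require a sampler for the unknown function [7]. Li et al. [8] use source tasks to reach disconnected safe regions. Our learner has no sampler or hyper-prior, and sees the task distribution only through safe queries.

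**Meta-Learning.** Guarantees for learned priors commonly rely on a fixed shared design [9] or on dedicated exploratory queries [10, 11]. The closest lifelong result is that of Schur et al. [12], who learn a sparse kernel from uniformly random queries, without safety constraints. Adusumilli et al. [13] handle unknown adaptive policies when the unknown means are independent draws from a scalar prior. Our problem requires learning correlations. Bhattacharyya et al. [14] learn Gaussians under two specific censoring mechanisms. Ambiguity caused by adaptive logging is known in offline reinforcement learning [15, 16], and Proposition 1 is a Gaussian instance of it.

**Techniques.** Predicting one replicate from another is an established way to learn a posterior mean [17, 18]. Our update drops part of a gradient in the spirit of GLM-tron [19]. We turn it into a confidence set with the online Newton step [20], following [21], and our planner follows R-max [22]. To our knowledge, the new ingredients are Lemma 1 and its use for safe exploration across tasks.

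## 3 Problem Statement and Background

### 3.1 Problem Statement

A task consists of an objective $f$ and a constraint $q$ on a compact metric space $\mathcal X$. An input $x$ is safe if $q(x)\le0$. A seed $x_0$ is given and may always be queried. We regard a task as one function $h$ on $\mathcal Z=\mathcal X\times\{f,q\}$. Tasks are independent draws from an unknown GP on $\mathcal Z$, so $f$ and $q$ may be correlated.

A *run* consists of $H$ queries. Each query measures both $f$ and $q$, with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\in(0,1]$ is known. The *log* of a run thus has $T=2H$ scalar measurements $y_1,\dots,y_T$ at locations $Z=(z_1,\dots,z_T)$. We write $Z_t$ and $y_{\le t}$ for prefixes.

A *policy* chooses each query from the current history and from randomness independent of the current task and noise. This randomness may include all earlier logs. All processes, policies and selections are taken to be measurable.

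### 3.2 Classes of GP Priors

**Assumption 1.** There are a separable Hilbert space $\mathcal H$, continuous maps $\phi:\mathcal Z\to\mathcal H$ and $\psi:\mathcal Z^2\to\mathcal H$ with $\psi$ symmetric, and a closed convex set $\Theta\subset\mathcal H$ of diameter at most 1, all known. Write
$$m_\theta(z)=\langle\theta,\phi(z)\rangle,\qquad k_\theta(z,z')=\langle\theta,\psi(z,z')\rangle .$$
For every $\theta\in\Theta$, the kernel $k_\theta$ is positive semidefinite, $|m_\theta|\le1$ and $k_\theta(z,z)\le1$. The true prior is $\mathrm{GP}(m_{\theta_*},k_{\theta_*})$ for some $\theta_*\in\Theta$.

Let $K_\theta(Z)$ denote the kernel matrix and $|\cdot|$ the Euclidean norm. Define
$$G_Z=\sum_{s}\phi(z_s)\phi(z_s)^\top+\sum_{s,t}\psi(z_s,z_t)\psi(z_s,z_t)^\top,$$
$$\|u\|_Z^2=\langle u,G_Zu\rangle=|m_u(Z)|^2+\|K_u(Z)\|_F^2 .$$
We measure the complexity of the class by the information gain
$$\Gamma_n=\sup_{Z^{(1)},\dots,Z^{(n)}\in\mathcal Z^T}\log\det\Big(I+\sum_{i=1}^nG_{Z^{(i)}}\Big).$$

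The squared exponential (SE) kernel on a compact convex subset of $\mathbb R^d$ has information gain $O(\log^{d+1}N)$ for $N$ observations [23, Theorem 5]. Since $\log\det(I+\cdot)$ is subadditive, we obtain the following examples. In each, the features are rescaled so that $\Theta$ has diameter at most 1.

- **Finite-dimensional classes.** If $\dim\mathcal H=p$ and the features have norm at most $b$, then $\Gamma_n\le p\log(1+2nT^2b^2)$. This includes kernel dictionaries, as well as arbitrary means and covariances on a finite domain.
- **Smooth nonparametric priors.** Suppose $\mathcal X\subset\mathbb R^d$ and we only know a bound on $\mathbb E[\|f\|^2+\|q\|^2]$ in the reproducing kernel Hilbert space (RKHS) of a conservative SE kernel. The means then lie in a ball of that space, and the covariances in a ball of its tensor square. Hence $\Gamma_n=O(\log^{2d+1}(nT))$.
- **Unknown isotropic kernels.** Let $f$ and $q$ be independent, with constant means and kernels that are arbitrary mixtures of SE kernels with lengthscales in $[l_0,l_1]$. As a function of distance, such a kernel has norm at most $\sqrt{l_1/l_0}$ in the one-dimensional SE RKHS with lengthscale $l_0$. Hence $\Gamma_n=O(\log^2(nT))$, with a constant that depends on the diameter of $\mathcal X$ but not on its dimension.

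Throughout, we fix a number of tasks $n$ and $\delta\in(0,1)$. For $\epsilon\in(0,1]$, set
$$\kappa=\frac{5T+2\log(2n/\delta)}{\sigma^2},\qquad R=\kappa^{10}\Big(\Gamma_n+12\log\frac2\delta\Big),\qquad N_\epsilon=\frac{\kappa^4R\,\Gamma_n}{\epsilon^2}.$$
In all three examples, $\epsilon^2N_\epsilon$ is polynomial in $H$, $1/\sigma$ and $\log(n/\delta)$.

### 3.3 Safe Bayesian Optimization with a Known Prior

Given a history, let $\mu_*(x)$ and $v_*(x)$ be the posterior mean and variance of $q(x)$ under the true prior. For a fixed $\beta\ge1$, the true safe set and its version with margin $\epsilon>0$ are
$$S^*=\{x:\mu_*(x)+\beta\sqrt{v_*(x)}\le0\},$$
$$S^*_\epsilon=\{x:\mu_*(x)+2\epsilon+\beta\sqrt{v_*(x)+2\epsilon}<0\}.$$

Let $B$ consist of $x_0$ and the inputs already queried in the current run. The *reachable set* $\mathcal R_\epsilon$ is the union of $B$ and all connected components of $S_\epsilon^*$ that meet $B$. A policy is *$\epsilon$-safe* if it always queries in $B\cup S^*_\epsilon$, and *$\epsilon$-reachable* if it always queries in $\mathcal R_\epsilon$. These comparison policies may know $\theta_*$.

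For a policy $\pi$ with queries $x_1,\dots,x_H$, define its pair occupancy by
$$\nu_\pi(\cdot)=\sum_{s,t\le H}\mathbb P\big((x_s,x_t)\in\cdot\big).$$
We say that $\pi'$ *$C$-covers* $\pi$ if $\nu_\pi\le C\nu_{\pi'}$. This concerns pairs of inputs only. The two policies need not have any complete history in common.

## 4 Learning a Safe Prior from Adaptive Logs

### 4.1 Assessing priors on logs: What calibration cannot detect

One might hope that a prior which fits the logs can be trusted wherever the logs provide coverage. This fails already for $H=2$. Say that a run *succeeds* if it queries some $x\ne x_0$ with $f(x)<-1/4$.

**Proposition 1.** Let $H=2$ and $\sigma\le1/(2\beta)$. There are priors $\theta_+,\theta_-$ in a two-dimensional class and a logging policy with the following properties.

1. Under both priors, the logger queries only in $B\cup S^*$, and its logs have the same distribution.
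2. For some $\epsilon>0$, each prior admits an $\epsilon$-safe policy that is 4-covered by the logger and succeeds with probability at least $1/4$.
3. Every procedure that reads any number of logs and starts a new run at $x_0$ satisfies $\mathbb P_{\pm}(\text{success})=\mathbb P_{\mp}(\text{constraint violation})$.

No criterion computed from the logs, including calibration and marginal likelihood, can tell which of these priors is the true one. The proof is in Appendix A.

### 4.2 Choosing the prior via one repeated measurement

After a run, draw $J$ uniformly from $\{1,\dots,T\}$, independently of everything else, and measure at $z_J$ again with fresh noise. Call the result $y'$. Since its input has already been visited, the repeat cannot turn a safe run into an unsafe one.

For a candidate $\hat\theta\in\Theta$, define
$$\hat\Sigma_t=K_{\hat\theta}(Z_t)+\sigma^2I,\qquad \hat\alpha_t=\hat\Sigma_t^{-1}\big(y_{\le t}-m_{\hat\theta}(Z_t)\big).$$
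Its posterior mean after $t$ measurements is $\hat\mu_t(z)=m_{\hat\theta}(z)+k_{\hat\theta}(z,Z_t)\hat\alpha_t$. We compare each of these predictions with the repeat, and differentiate half the squared error *with the weights $\hat\alpha_t$ held fixed*:
$$g(\hat\theta)=\sum_{t=J}^T\big(\hat\mu_t(z_J)-y'\big)\Big(\phi(z_J)+\sum_{s\le t}\hat\alpha_{t,s}\,\psi(z_J,z_s)\Big).\tag{1}$$

To exclude rare large observations, let $W=\sigma^{-2}\big(|(y_1,\dots,y_T,y')|+\sqrt T\big)$. Appendix B shows that $\mathbb P(W>\kappa)\le(\delta/2n)^2$.

**Lemma 1.** Fix any policy and any $\hat\theta\in\Theta$. With $\Delta=\hat\theta-\theta_*$ and $r=\langle g(\hat\theta),\Delta\rangle$,
$$\mathbb E\Big[\big(\|\Delta\|_Z^2+\kappa^2r^2\big)\mathbf 1\{W\le\kappa\}\Big]\le\kappa^6\,\mathbb E[r].$$

The lemma rests on two facts. First, freezing the weights makes $\mathbb E[r]$ a sum of nonnegative quadratic forms, however far $\hat\theta$ is from $\theta_*$. Second, a policy chooses $z_t$ before it sees $y_t$. The fresh randomness of $y_t$ exposes one column of the upper triangle of the whitened kernel error. That matrix is symmetric, so the triangle controls all of it and errors do not compound over time.

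> **Algorithm 1: Meta-learning from repeats**
>
> **Input:** any $\theta_0\in\Theta$. Set $A_0=2\kappa^8I$ and $V_0=I$.
>
> For $i=1,\dots,n$:
> 1. Read log $i$, with locations $Z^{(i)}$, and its repeat. Compute $g_i=g(\theta_{i-1})$.
> 2. Set $V_i=V_{i-1}+G_{Z^{(i)}}$ and $A_i=A_{i-1}+G_{Z^{(i)}}+\kappa^2g_ig_i^\top$.
> 3. Let $\theta_i$ be the projection of $\theta_{i-1}-\kappa^6A_i^{-1}g_i$ onto $\Theta$ in the norm $\|u\|_{A_i}=\langle u,A_iu\rangle^{1/2}$.

**Theorem 1.** For arbitrary unknown logging policies, with probability at least $1-\delta$, every log has $W\le\kappa$ and
$$\|\theta_i-\theta_*\|_{V_i}^2\le R\qquad\text{for all }i=0,\dots,n.$$

Thus the squared errors of the final mean and kernel, summed over the visited points and pairs of all $n$ logs, are at most $R$. Proposition 1 shows that no estimator can guarantee this from the logs alone.

If $\dim\mathcal H=p$, an update takes $\mathrm{poly}(p,T)$ arithmetic operations and one convex projection. The projection is a quadratic program for kernel dictionaries and a semidefinite program for finite domains.

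For $\sigma^2\le1/2$, the repeat can also be simulated by the randomized splitting of [24]. Draw independent $\zeta_t\sim\mathcal N(0,\sigma^2)$, show the optimizer only $y_t+\zeta_t$, and use $y_J-\zeta_J$ as the repeat. The two noises are independent, so our guarantees hold with noise variance $2\sigma^2$ and no extra query.

## 5 Safe BO with Certified Meta-Learned Priors

### 5.1 Certifying queries from offline logs

Let $(\hat\theta,V)$ be an output of Algorithm 1. Consider a history on a new task, with locations $Z$ and weights $\hat\alpha$. Let $\hat\mu(x)$ and $\hat v(x)$ be the posterior mean and variance of $q(x)$ under $\hat\theta$. Write $Z+x$ for $Z$ extended by both measurements at $x$. We define a width, an upper bound and a *certified set*:
$$w(x)=\frac2{\sigma^2}\sqrt{R\,(1+|\hat\alpha|^2)\operatorname{tr}(V^{-1}G_{Z+x})},$$
$$\bar u(x)=\hat\mu(x)+w(x)+\beta\sqrt{\hat v(x)+w(x)},\qquad \hat S=B\cup\{x:\bar u(x)\le0\}.$$

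**Lemma 2.** Suppose $\|\hat\theta-\theta_*\|_V^2\le R$. The following hold at every history and for every $\epsilon>0$.

1. The posterior means and covariances of $(f(x),q(x))$ under $\hat\theta$ and $\theta_*$ differ entrywise by at most $w(x)$.
2. $\hat S\subseteq B\cup S^*$. Moreover, $\bar u(x)<0$ whenever $x\in S^*_\epsilon$ and $w(x)\le\epsilon$.
3. If $w\le\epsilon$ on $\hat S$, then $\mathcal R_\epsilon\subseteq\hat S$.

In the offline setting of [1], the certificates are therefore valid for any amount of data. Coverage determines only how much gets certified.

**Corollary 1.** Run Algorithm 1 on $n$ independent logs of a policy $\pi'$, each with one repeat. With probability at least $1-\delta$, we have $\hat S\subseteq B\cup S^*$ at every history. If $\pi$ is $\epsilon$-safe and $C$-covered by $\pi'$, then all its queries on a new task are certified with probability at least $1-C\kappa^4N_\epsilon/n-2\delta$.

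### 5.2 Learning the prior safely from scratch

We now let the learner generate its own logs. Call a history *settled* if $w\le\epsilon$ on $\hat S$. Call a run *exploratory* if one of its $H$ queries is made at an unsettled history.

> **Algorithm 2: Lifelong safe BO**
>
> **Input:** $\epsilon\in(0,1]$ and a base rule that selects queries from $\hat S$.
>
> For tasks $i=1,\dots,n$, using $(\hat\theta,V)=(\theta_{i-1},V_{i-1})$:
> 1. Make $H$ queries. At a settled history, follow the base rule. Otherwise, query a maximizer of $w$ over $\hat S$.
> 2. Repeat one random measurement and perform one update of Algorithm 1.

**Theorem 2.** For every base rule, the following hold with probability at least $1-\delta$.

1. Every query of every task lies in $B\cup S^*$.
2. At most $N_\epsilon$ runs are exploratory.
3. At every step of every other run, $\mathcal R_\epsilon\subseteq\hat S\subseteq B\cup S^*$, and the learned posterior means and variances are accurate to $\epsilon$ on $\hat S$.

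Furthermore, the probability that any query other than $x_0$ violates its constraint is at most $\delta+nHe^{-\beta^2/2}$.

No single run has to be long enough to explore the domain, since the certified region grows across tasks.

To obtain optimality, fix a known score $U\in[0,1]$ of the log, such as a decreasing function of the last objective measurement. Write $U(\pi)$ for its expectation under $\pi$ and the true prior.

For $M\ge1$, the *optimistic base rule* plans in an auxiliary problem. Queries must lie in $\hat S$, and observations follow the predictive law of $\hat\theta$. Reaching an unsettled history with a query still to make ends the run with payoff $M$. Otherwise the payoff is $U$. The rule follows an $\epsilon$-optimal policy for this problem until the first unsettled history, and chooses arbitrarily in $\hat S$ afterwards.

**Theorem 3.** Let $\bar U_n$ be the expected average score of Algorithm 2 with the optimistic base rule, and let
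$$\mathrm{err}=M\big(\epsilon(1+T/\sigma^2)+N_\epsilon/n+3\delta\big).$$

1. For every $\epsilon$-reachable policy $\pi$, we have $\bar U_n\ge U(\pi)-\mathrm{err}$.
2. For every $\kappa^3\epsilon$-safe policy $\pi$ that is $C$-covered by some $\epsilon$-reachable policy, we have $\bar U_n\ge U(\pi)-\mathrm{err}-CH^2/M$.

For the classes of Section 3.2, the choice $M=1$, $\epsilon=n^{-1/3}$, $\delta=1/n$ gives an error of $\mathrm{poly}(H,1/\sigma,\log n)\,n^{-1/3}$ in part 1.

In part 2, the learner need not know the covering policy. A region that is connected to the seed in some tasks can thus be learned there, and then used in tasks where it is disconnected. For many priors, including those with SE or Matérn kernels, this removes the reachability restriction entirely.

**Corollary 2.** Fix $H\ge3$, $\sigma$ and $\beta$. Suppose that $\mathcal X$ is connected, $\Gamma_n$ is polylogarithmic in $n$, and $\operatorname{Cov}(q(x),q(x_0))>0$ for all $x$. Take $\epsilon=n^{-1/3}$, $M=n^{1/6}$ and $\delta=1/n$. Then, for every fixed $\gamma>0$,
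$$\bar U_n\ \ge\ \sup_{\pi\ \gamma\text{-safe}}U(\pi)-\tilde O(n^{-1/6}),$$
with constants that may depend on the true prior and on $\gamma$.

Some such condition is necessary. If two priors agree at $x_0$ but assign $q=-1$ and $q=1$ to the only other input, no learner that is safe for both can visit that input. The proofs for this section are in Appendix C.

## 6 Summary and Discussion of Limitations

One repeated measurement per task makes a GP prior learnable from arbitrary adaptive logs, on the points and pairs they visit. This allows safe BO to drop the assumption of a known prior while keeping its safety guarantee and, in the long run, its performance.

The results assume Gaussian tasks from a known, linearly parameterized class and a known noise level. They do not analyze the neural network training used in [1], and safety is in the Bayesian sense of Section 3.3. The powers of $\kappa$ are unoptimized and too large to use directly in practice. The planner of Theorem 3 is not claimed to be efficient, and Theorems 1 and 2 do not need it. Finally, the constant in Corollary 2 can be very large, because it depends on the probability of unusually benign tasks.

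## Appendix A: Logs without Repeats

**Proof of Proposition 1.** Let $\mathcal X$ consist of $[-1,1]$ and a separate point $x_0$. Draw $\vartheta\sim\mathcal N(0,1)$. Under $\theta_\pm$, set $f(x_0)=\vartheta$, $q(x_0)=-1$, and
$$f(x)=\pm\tfrac12(\vartheta-x),\qquad q(x)=f(x)-\tfrac14\qquad\text{for }x\in[-1,1].$$
The convex hull of the two mean-kernel pairs satisfies Assumption 1.

After a query at $x_0$, the posterior of $\vartheta$ is $\mathcal N(D,s^2)$, where $s\le\sigma$ and $D\sim\mathcal N(0,1/(1+\sigma^2))$. The logger first queries $x_0$. It then queries $D$ if $|D|\le1$, and $x_0$ otherwise.

*Part 1.* Given the first query, $\vartheta-D$ is symmetric about zero, so the law of the log does not depend on the sign. Also, $q(D)$ has posterior mean $-1/4$ and standard deviation at most $\sigma/2\le1/(4\beta)$. Hence $D\in S^*$.

*Part 2.* Under $\theta_+$, query $x_0$, and then $D+1$ if $D\in[-1,0]$ and $x_0$ otherwise. The value $q(D+1)$ has posterior mean $-3/4$ and standard deviation at most $1/(4\beta)$. So this policy is $\epsilon$-safe for small $\epsilon$. Its success probability is
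$$\mathbb P(-1\le D\le0)\,\mathbb P(\vartheta-D<1/2)\ge0.34\cdot0.84>1/4.$$
On $[0,1]$, the density of $D+1$ is at most $e$ times that of $D$. The pair $(x_0,x_0)$ has occupancy between 1 and 4 under both policies. This gives 4-coverage. The case $\theta_-$ is symmetric.

*Part 3.* The joint law of $\vartheta$ and the second query $x$ is the same under both priors. Success under $\theta_\pm$ and violation under $\theta_\mp$ are both the event $\{x\ne x_0,\ \pm(\vartheta-x)<-1/2\}$. ∎

## Appendix B: Meta-Learning from Repeats

A policy depends on the task only through the observed history, so the usual GP posterior formulas hold under adaptive sampling. We often use $T\ge2$, $T\le\kappa/5$ and $\sigma^{-2}\le\kappa/10$.

### B.1 Bounds for a single log

**Lemma 3.** In the setting of Lemma 1:

1. $|\hat\alpha_t|\le W$, and $|\hat\mu_t(z_j)-y'|\le3W$ for $j\le t$.
2. $|\langle g(\hat\theta),u\rangle|\le\kappa W^2\|u\|_Z$ for all $u\in\mathcal H$, and $\|\Delta\|_Z\le\kappa/2$.
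3. $\mathbb P(W>\kappa)\le(\delta/2n)^2$ and $\mathbb E[|r|\mathbf 1\{W>\kappa\}]\le\kappa^4/(2n)$.

**Proof.** Part 1 follows from $\hat\Sigma_t\succeq\sigma^2I$ and the identity $\hat\mu_t(z_j)=y_j-\sigma^2\hat\alpha_{t,j}$.

For part 2, Cauchy–Schwarz and $W\ge1$ give
$$|m_u(z_j)+k_u(z_j,Z_t)\hat\alpha_t|\le\sqrt2\,W\|u\|_Z.$$
Summing in (1) gives the factor $3\sqrt2\,TW^2\le\kappa W^2$. Moreover, $\|\Delta\|_Z^2\le4T+4T^2\le\kappa^2/4$.

For part 3, treat the repeat as measurement $T+1$. The standardized one-step prediction errors under $\theta_*$ form a vector $\xi\sim\mathcal N(0,I_{T+1})$. The measurement vector equals the prior mean at the realized locations plus $L_*\xi$. Here $L_*$ is the Cholesky factor of the true noisy kernel matrix at those locations, so $\|L_*\|^2\le T+2\le2T$. Thus $\sigma^2W\le\sqrt{2T}(2+|\xi|)$.

For $\ell\ge0$, Gaussian concentration gives $|\xi|\le\sqrt{T+1}+\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$. On this event,
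$$\sigma^2W\le2T+\sqrt3\,T+2\sqrt{T\ell}\le5T+\ell.$$
Taking $\ell=2\log(2n/\delta)$ proves the tail bound. The same estimate gives $(\mathbb EW^4)^{1/2}\le\sigma^{-4}(5T+24^{1/4})^2\le2\kappa^2$. By part 2, $(\mathbb Er^2)^{1/2}\le\kappa^4$, and Cauchy–Schwarz gives the last claim. ∎

### B.2 Proof of Lemma 1

Let $\Sigma_t$, $\alpha_t$ and $\mu_t$ be the counterparts of $\hat\Sigma_t$, $\hat\alpha_t$ and $\hat\mu_t$ under $\theta_*$. Define
$$e_t=m_\Delta(Z_t)+K_\Delta(Z_t)\hat\alpha_t\in\mathbb R^t,\qquad \Lambda=\sum_{t=1}^T\mathbb E|e_t|^2 .$$

*Step 1: $\mathbb E[r]$ controls $\Lambda$.* Substituting $\Sigma_t=\hat\Sigma_t-K_\Delta(Z_t)$ gives $\Sigma_t(\alpha_t-\hat\alpha_t)=e_t$. Therefore
$$\hat\mu_t(Z_t)-\mu_t(Z_t)=\sigma^2(\alpha_t-\hat\alpha_t)=\sigma^2\Sigma_t^{-1}e_t.\tag{2}$$
By (1), $r=\sum_{t\ge J}(\hat\mu_t(z_J)-y')\,e_{t,J}$. Averaging over $J$ and the fresh noise yields
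$$\mathbb E[r]=\frac1T\sum_{t}\sum_{j\le t}\mathbb E\big[(\hat\mu_t(z_j)-h(z_j))\,e_{t,j}\big].$$
In each summand, condition on $(Z_t,y_{\le t})$. This fixes $e_t$ and $\hat\mu_t$, and replaces $h(z_j)$ by $\mu_t(z_j)$. Using (2), $\Sigma_t\preceq(T+1)I$ and $(T+1)/\sigma^2\le\kappa/3$, we get
$$\mathbb E[r]=\frac{\sigma^2}T\sum_t\mathbb E\big[e_t^\top\Sigma_t^{-1}e_t\big]\ge\frac{15}{\kappa^2}\,\Lambda.\tag{3}$$

*Step 2: $\Lambda$ controls the kernel error.* Write $\hat\Sigma_T=LL^\top$ with $L$ the lower triangular Cholesky factor, and put $P=L^{-\top}$. Let $P_t$ be the leading $t\times t$ block of $P$, and let $p_t$ be the last column of $P_t$. Since $P$ is upper triangular, $P_t$ depends only on $Z_t$ and $P_tP_t^\top=\hat\Sigma_t^{-1}$. In particular, the last column of $\hat\Sigma_t^{-1}$ is $p_t/L_{tt}$. Also $L_{tt}^2\le2$.

Given $(Z_t,y_{<t})$, the vector $e_t$ is affine in $y_t$ with slope $K_\Delta(Z_t)p_t/L_{tt}$. The conditional variance of $y_t$ is at least $\sigma^2$. Hence
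$$\mathbb E|e_t|^2\ge\frac{\sigma^2}2\,\mathbb E|K_\Delta(Z_t)p_t|^2.\tag{4}$$

Now consider the symmetric matrix $F=P^\top K_\Delta(Z)P$. The first $t$ entries of its column $t$ form the vector $P_t^\top K_\Delta(Z_t)p_t$. By symmetry and $\|P_t\|^2\le\sigma^{-2}$,
$$\|F\|_F^2\le\frac2{\sigma^2}\sum_t|K_\Delta(Z_t)p_t|^2.$$
Finally, $K_\Delta(Z)=LFL^\top$ and $\|L\|^2\le T+1$. Together with (4), this gives
$$\mathbb E\|K_\Delta(Z)\|_F^2\le\frac{4(T+1)^2}{\sigma^4}\,\Lambda\le\kappa^2\Lambda.\tag{5}$$

*Step 3: Conclusion.* Suppose $W\le\kappa$. The identity $m_\Delta(Z)=e_T-K_\Delta(Z)\hat\alpha_T$ and Lemma 3 give
$$\|\Delta\|_Z^2\le2|e_T|^2+(1+2\kappa^2)\|K_\Delta(Z)\|_F^2,\qquad r^2\le9\kappa^2T\sum_{t\ge J}e_{t,J}^2.$$
By (5), the first right-hand side has expectation at most $3\kappa^4\Lambda$. The second has expectation $9\kappa^2\Lambda$, because $J$ is independent of the log. The left-hand side of the lemma is thus at most $12\kappa^4\Lambda$, which is at most $\kappa^6\mathbb E[r]$ by (3). ∎

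### B.3 Proof of Theorem 1

Let $W_i$ be the value of $W$ for log $i$, and write
$$\Delta_i=\theta_i-\theta_*,\qquad r_i=\langle g_i,\Delta_{i-1}\rangle,\qquad Q_i=\|\Delta_{i-1}\|_{Z^{(i)}}^2+\kappa^2r_i^2.$$
Projection onto $\Theta$ does not increase the distance to $\theta_*$. Expanding the square gives
$$\|\Delta_i\|_{A_i}^2\le\|\Delta_{i-1}\|_{A_{i-1}}^2+(Q_i-2\kappa^6r_i)+\kappa^{12}\|g_i\|^2_{A_i^{-1}}.\tag{6}$$

*The last term.* By Lemma 3, with probability at least $1-\delta/2$ we have $W_i\le\kappa$ for all $i$. On this event $g_ig_i^\top\preceq\kappa^6G_{Z^{(i)}}$, so $A_n\preceq2\kappa^8V_n$. The inequality $1-1/x\le\log x$ gives
$$\kappa^2\|g_i\|_{A_i^{-1}}^2\le\operatorname{tr}\big(A_i^{-1}(A_i-A_{i-1})\big)\le\log\det(A_{i-1}^{-1}A_i).$$
All determinants here are of finite-rank perturbations of the identity. The last terms in (6) therefore sum to at most $\kappa^{10}\log\det V_n\le\kappa^{10}\Gamma_n$.

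*The middle term.* Let $I_i=\mathbf 1\{W_i\le\kappa\}$ and $X_i=(Q_i-2\kappa^6r_i)I_i$. Let $\mathbb E_i$ denote expectation given everything before task $i$, and put $d_i=\kappa^6\mathbb E_i[r_i]$. Lemma 1 gives $\mathbb E_i[Q_iI_i]\le d_i$. Together with Lemma 3,
$$\mathbb E_i[X_i]\le-d_i+\kappa^{10}/n.$$
When $I_i=1$, we have $|r_i|\le\kappa^4/2$, so $Q_i\le\kappa^{10}$ and $|X_i|\le2\kappa^{10}$. Since $\kappa^2r_i^2\le Q_i$,
$$\mathbb E_i[X_i^2]\le\mathbb E_i\big[(2Q_i^2+8\kappa^{12}r_i^2)I_i\big]\le10\kappa^{10}d_i.$$
Take $\lambda=1/(10\kappa^{10})$. From $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb E_i[e^{\lambda X_i}]\le e^{\lambda\kappa^{10}/n}$. By Ville's maximal inequality, with probability at least $1-\delta/2$,
$$\sum_{j\le i}X_j\le\kappa^{10}+10\kappa^{10}\log(2/\delta)\qquad\text{for all }i\le n.$$

On the intersection of the two events, summing (6) yields
$$\|\Delta_i\|_{V_i}^2\le\|\Delta_i\|_{A_i}^2\le2\kappa^8+\kappa^{10}\big(1+10\log(2/\delta)+\Gamma_n\big)\le R.\qquad∎$$

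## Appendix C: Safe BO Guarantees

### C.1 Proof of Lemma 2

*Part 1.* Let $\Delta=\hat\theta-\theta_*$. By assumption, $\|\Delta\|_{Z+x}^2\le R\operatorname{tr}(V^{-1}G_{Z+x})$. Let $z,z'\in\{(x,f),(x,q)\}$. Put $\Sigma_\theta=K_\theta(Z)+\sigma^2I$ and $b_\theta(z)=\Sigma_\theta^{-1}k_\theta(Z,z)$. Posterior variances are nonnegative, so
$$|b_\theta(z)|^2\le\sigma^{-2}k_\theta(z,Z)\Sigma_\theta^{-1}k_\theta(Z,z)\le\sigma^{-2}.$$

Let $e(\cdot)=m_\Delta(\cdot)+k_\Delta(\cdot,Z)\hat\alpha$. By the second equality in (2), the posterior means at $z$ differ by $e(z)-b_{\theta_*}(z)^\top e(Z)$. In absolute value, this is at most
$$\sqrt{1+\sigma^{-2}}\,\sqrt{1+|\hat\alpha|^2}\;\|\Delta\|_{Z+x}\le w(x).$$

For the covariances, consider the expression
$$k_\theta(z,z')-b^\top k_\theta(Z,z')-k_\theta(z,Z)b'+b^\top\Sigma_\theta b'.$$
It equals the posterior covariance under $\theta$ if either $b=b_\theta(z)$ or $b'=b_\theta(z')$. Choose $b=b_{\hat\theta}(z)$ and $b'=b_{\theta_*}(z')$, so that this holds for both priors. The difference is then the bilinear form of a submatrix of $K_\Delta(Z+x)$, evaluated at $(-b,1)$ and $(-b',1)$. Its absolute value is at most $(1+\sigma^{-2})\|\Delta\|_{Z+x}\le w(x)$.

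*Part 2.* Part 1 gives
$$\mu_*+\beta\sqrt{v_*}\ \le\ \bar u\ \le\ \mu_*+2w+\beta\sqrt{v_*+2w},$$
which implies both claims.

*Part 3.* Let $\mathcal C$ be a component of $S^*_\epsilon$ that meets $B$. Since $\bar u$ is continuous and $B$ is finite, $\mathcal C\cap\hat S$ is nonempty and closed in $\mathcal C$. By part 2, it equals $\mathcal C\cap\{\bar u<0\}$, so it is also open in $\mathcal C$. Hence it is all of $\mathcal C$. ∎

### C.2 Proof of Theorem 2

For any run with locations $Z$ and $W\le\kappa$, the width of each query, at the time it is made, satisfies
$$w^2\le4\sigma^{-4}(1+\kappa^2)R\operatorname{tr}(V^{-1}G_Z)\le\tfrac12\kappa^4R\operatorname{tr}(V^{-1}G_Z).\tag{7}$$
Moreover, $\det V_i/\det V_{i-1}\ge1+\operatorname{tr}(V_{i-1}^{-1}G_{Z^{(i)}})$. Since $\log(1+\tau)\ge\tau/2$ for $\tau\in(0,1]$, it follows that
$$\#\{i\le n:\operatorname{tr}(V_{i-1}^{-1}G_{Z^{(i)}})>\tau\}\le2\Gamma_n/\tau.\tag{8}$$

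Work on the event of Theorem 1. Parts 1 and 3 follow from Lemma 2. An exploratory run makes a query with $w>\epsilon$. By (7), it is counted in (8) for $\tau=2\epsilon^2/(\kappa^4R)$. This proves part 2.

On the same event, the first violation at an input other than $x_0$ must occur at a query in $S^*$. Given its history, such a query violates the constraint with probability at most $e^{-\beta^2/2}$. A union bound over the $nH$ queries and the failure of the event proves the last claim. ∎

### C.3 Transfer through pair coverage

**Lemma 4.** Fix $(\hat\theta,V)$ with $\|\hat\theta-\theta_*\|_V^2\le R$. Let $\pi$ be $\kappa^3\epsilon$-safe and $C$-covered by $\pi'$. Let
$$\eta=\mathbb P_{\pi'}\big(R\operatorname{tr}(V^{-1}G_Z)>\epsilon^2\big).$$
Then all queries of $\pi$ are certified with probability at least $1-CH^2\eta-\delta$.

**Proof.** For a pair of inputs, let
$$G_{x,x'}=\sum_z\phi(z)\phi(z)^\top+\sum_{z,z'}\psi(z,z')\psi(z,z')^\top,$$
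where $z$ and $z'$ range over the two measurements at $x$ and $x'$ respectively. In any run, each $G_{x_s,x_t}\preceq G_Z$, and $G_Z\preceq\sum_{s,t}G_{x_s,x_t}$.

Call $(x,x')$ *bad* if $R\operatorname{tr}(V^{-1}G_{x,x'})>\epsilon^2$. The first relation gives $\nu_{\pi'}(\text{bad})\le H^2\eta$. So a run of $\pi$ contains a bad pair with probability at most $CH^2\eta$.

Append a fictitious repeat to that run. By Lemma 3, $W>\kappa$ has probability at most $\delta$. If $W\le\kappa$ and there is no bad pair, then (7) and the second relation give $w^2\le\kappa^4H^2\epsilon^2\le\kappa^6\epsilon^2$ at every query. Part 2 of Lemma 2 shows that all queries are certified. ∎

**Proof of Corollary 1.** The first claim follows from Theorem 1 and Lemma 2. For the second, let $Z$ come from a fresh run of $\pi'$ and put $\tau=\epsilon^2/(\kappa^6R)$. Since $V_n\succeq V_{i-1}$ and the logs are i.i.d.,
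$$\mathbb P\big(\operatorname{tr}(V_n^{-1}G_Z)>\tau\big)\le\frac1n\sum_i\mathbb P\big(\operatorname{tr}(V_{i-1}^{-1}G_{Z^{(i)}})>\tau\big)\le\frac{2\Gamma_n}{n\tau},$$
where the last step uses (8). On the event of Theorem 1, apply Lemma 4 with $\epsilon/\kappa^3$ in place of $\epsilon$, and average over the logs. The failure probability is at most $2CH^2\kappa^2N_\epsilon/n+2\delta$, and $2H^2\le\kappa^2$. ∎

### C.4 Proof of Theorem 3

Condition on everything before task $i$, and suppose that $\|\theta_{i-1}-\theta_*\|_{V_{i-1}}^2\le R$. Let $\hat Y(\pi)$ be the value of a policy in the auxiliary problem. Let $Y(\pi)$ be its value in the same problem when observations follow the true prior, and put $Y^*=\sup_\pi Y(\pi)$.

*The learner is nearly optimal for $Y$.* Consider a certified query at a settled history. The two predictive laws are bivariate Gaussians with covariances $\Omega,\Omega'\succeq\sigma^2I$. By Lemma 2, the entries of $\Omega-\Omega'$ and of the mean difference $a$ are at most $\epsilon$ in absolute value. The sum of the two KL divergences is
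$$\tfrac12\operatorname{tr}\big((\Omega-\Omega')\Omega^{-1}(\Omega-\Omega')\Omega'^{-1}\big)+\tfrac12a^\top(\Omega^{-1}+\Omega'^{-1})a\le4\epsilon^2/\sigma^4.$$
By Pinsker's inequality, the total variation distance is at most $\epsilon/\sigma^2$. Coupling the $H$ steps gives $|\hat Y(\pi)-Y(\pi)|\le MH\epsilon/\sigma^2$ for every admissible policy.

The learner's actual score $U_i$ is nonnegative, and it equals the auxiliary payoff unless the run is exploratory. Hence
$$\mathbb E_i[U_i]\ge Y^*-\epsilon-MT\epsilon/\sigma^2-M\,\mathbb P_i(\text{run }i\text{ is exploratory}).\tag{9}$$

*Lower bounds on $Y^*$.* By part 3 of Lemma 2, every $\epsilon$-reachable policy is admissible in the auxiliary problem. As $M\ge1$, this gives $Y^*\ge U(\pi)$ in part 1.

For part 2, let $\pi'$ be the covering reachable policy and let $\eta$ be as in Lemma 4. If a run of $\pi'$ meets only settled histories, then its last query has
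$$\epsilon^2\ge w^2\ge R\operatorname{tr}(V^{-1}G_Z).$$
So $\pi'$ meets an unsettled history with probability at least $\eta$, and $Y^*\ge M\eta$.

Next, consider the policy that follows $\pi$ while its queries are certified and queries $x_0$ afterwards. By Lemma 4, it shows that $Y^*\ge U(\pi)-CH^2\eta-\delta$. Use the first bound if $\eta\ge1/M$, and the second otherwise. In both cases,
$$Y^*\ge U(\pi)-CH^2/M-\delta.$$

*Averaging.* For each $i$, the assumed ellipsoid bound fails with probability at most $\delta$, and in that case we use $U_i\ge0$. By Theorem 2, the expected fraction of exploratory runs is at most $N_\epsilon/n+\delta$. Averaging (9) over $i$ proves both parts. ∎

### C.5 Proof of Corollary 2

By compactness and continuity, $\operatorname{Cov}(q(x),q(x_0))$ is bounded below by a positive constant. After a first query at $x_0$,
$$\mu_*(x)=\mathbb E[q(x)]+a_1\operatorname{Cov}(q(x),f(x_0))+a_2\operatorname{Cov}(q(x),q(x_0)),$$
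where the weight vector $(a_1,a_2)$ is a nondegenerate Gaussian. Considering $|a_1|\le1$ and very negative $a_2$ shows that the event $\sup_x\mu_*(x)\le-4-2\beta$ has some probability $\rho>0$, independent of $n$.

A second query, wherever it is made, changes $\mu_*(x)$ by $c(x)^\top\xi$. Here $\xi\sim\mathcal N(0,I_2)$, and $|c(x)|^2\le1$ is the reduction in posterior variance. We have $|\xi|\le1$ with probability $1-e^{-1/2}>1/3$. On these two events, $S^*_\epsilon=\mathcal X$ before both the second and the third query. Since $\mathcal X$ is connected, $\mathcal R_\epsilon=\mathcal X$ at those histories.

Given any policy $\pi$, let $\pi'$ draw $(x,x')$ from $\nu_\pi/H^2$ and query $x_0,x,x',x_0,\dots,x_0$, replacing any unreachable query by $x_0$. Then $\pi'$ is $\epsilon$-reachable and
$$\nu_{\pi'}\ge\frac{\rho}{3H^2}\,\nu_\pi.$$
For large $n$ we have $\kappa^3\epsilon\le\gamma$. Part 2 of Theorem 3 then applies to every $\gamma$-safe policy, with $C=3H^2/\rho$. With the stated parameters, both $\mathrm{err}$ and $CH^2/M$ are $\tilde O(n^{-1/6})$. ∎
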